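# Conformal Imitation Learning from Human-Gated Interventions: Handling Unknown, Error-Dependent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A person supervising a robot corrects it when it looks wrong. The resulting labels are a biased sample, and the bias is unknown. Existing online conformal methods for intermittent feedback need the rule that reveals a label to be known, or to be independent of the label. We show that neither is necessary. It suffices that the robot randomizes its action and that the chance of an intervention is *symmetric* in the robot's action and the expert's, as is any function of their distance.

Our learner never has to ask for a label. On arbitrary adaptive sequences, it attains coverage, quantile-loss regret and imitation guarantees over all rounds, including the unobserved ones. With $T$ rounds, $m$ objectives, $N$ candidate intervention rules bounded below by $c$, and relative model error $\varepsilon$, its cumulative error is of order

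$$\sqrt{T\log m/c}\;+\;(\log N)/c\;+\;\varepsilon T .$$

The bound does not depend on the number of actions, and a regret lower bound matches all three terms. As a consequence, a single learner attains the rate $\tilde O((cT)^{-1/2})$ for every intervention rule that is bounded below by $c$ and nondecreasing in the robot's error. We also treat experts who never correct small errors, and we bound the return lost under expert shift.

## 1 Introduction

Interactive imitation learning (IL) lets a robot learn from its supervisor during deployment (Ross et al., 2011; Kelly et al., 2019). Zhao et al. (2025) proposed using the same feedback to calibrate the robot's uncertainty as the expert's strategy shifts. Their algorithm, intermittent quantile tracking (IQT), divides each conformal update by the probability of having received the label. That probability must be known, and it cannot depend on the label. Their hardware experiment meets this requirement by prompting the operator at random times, in place of spontaneous interventions.

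Spontaneous interventions are different. A supervisor is more likely to step in when the error is large, and the robot does not know by how much. Such labels are missing not at random, and without assumptions they do not identify coverage on the remaining rounds (Tu & Giesecke, 2026). *Can a robot still be calibrated, and learn to imitate, using only the corrections that a person chooses to give?*

We show that it can, because the robot controls the action to which the person reacts. Suppose that proposing $a$ when the expert wants $y$ is as likely to draw a correction as proposing $y$ when the expert wants $a$. The unknown probability then cancels when corrections in the two directions are compared. Turning this into a guarantee is not immediate: in a large action space no pair need occur twice, and a shifting expert has no fixed label distribution to estimate.

Theorem 1 gives such a guarantee, with the same leading rate as for labels revealed by a known coin. Ignorance of the intervention rule adds a term that does not grow with $T$. Theorem 2 shows that the bound is minimax optimal. Theorem 3 removes the lower bound on the intervention probability, for objectives that only concern errors the expert might correct. The central step is a dimension-free inequality (Lemma 1) showing that the selection bias is of second order.

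## 2 Related Work

**Learning from Interventions.** DAgger's guarantee uses labels at the states the learner visits (Ross et al., 2011). HG-DAgger lets the human decide when to provide them (Kelly et al., 2019). RLIF treats interventions as a reward signal (Luo et al., 2024), and MILE models when they occur (Korkmaz & Bıyık, 2025).

The closest use of symmetry is by Misra et al. (2026). They assume that user edits satisfy a balance equation with respect to a fixed, realizable target policy, and they use the pairwise cancellation above to justify preference learning with i.i.d. contexts. Sanborn & Griffiths (2007) earlier treated human choices as a reversible Markov chain. We assume no target policy or label distribution, and our guarantees concern the realized hidden labels.

**Online Conformal Prediction.** Gibbs & Candès (2021) and Angelopoulos et al. (2023) obtain long-run coverage with full feedback. Partial-feedback extensions assume known observation probabilities (Zhao et al., 2025; Wang et al., 2025), queries made by the learner (Skalse et al., 2026), a known semi-bandit rule (Yang et al., 2026), or labels missing completely at random (Tu & Giesecke, 2026). For known random sampling, the rate $\sqrt{T\log m/c}$ is due to Cesa-Bianchi et al. (2005).

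**Techniques.** Our objectives follow Blackwell (1956) and Lee et al. (2022). Our algorithm is a form of exploration by optimization (Lattimore & Szepesvári, 2020; Lattimore & György, 2021), with the exponential-moment approach of Foster et al. (2022) and information-ratio reasoning as in Russo & Van Roy (2016). Second-order propensity error is familiar from doubly robust estimation with ignorable missingness (Robins et al., 1994). What is new here are the two information inequalities for unknown symmetric gates, and a two-level potential that preserves the second-order effect on adversarial sequences.

## 3 Online Conformal Prediction with Human-Gated Labels

**Setting.** Let $\mathcal Y$ be a finite action space, which may be an arbitrarily fine grid. Let $\mathcal D$ be a finite set of *reports*, such as prediction sets or point predictions. Inputs lie in a countable set $\mathcal X$ and include the time index. Each round $t=1,\dots,T$ proceeds as follows.

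1. Knowing the past, the environment chooses an input $x_t$, an expert action $y_t$, and a function $p_t:\mathcal D\times\mathcal Y\to[0,1]$.
2. The learner sees only $x_t$. It draws a report $d_t$ and a *proposal* $a_t\in\mathcal Y$, the action it is about to execute.
3. With probability $p_t(d_t,a_t)$ the expert intervenes and the learner sees $o_t=y_t$. Otherwise it sees $o_t=\bot$.

This allows arbitrary expert shift, and it allows interventions to change later states.

**Background: Why Reweighting Is Not Enough.** IQT adjusts a threshold around a base policy's action by

$$q_{t+1}=q_t+(\gamma_t/p_t)(\mathrm{err}_t-\alpha)\,\mathrm{obs}_t,$$

where $\mathrm{err}_t$ indicates miscoverage and $\mathrm{obs}_t$ indicates feedback. One cannot simply estimate $p_t$ and substitute it. Suppose the robot always proposes $0$, and consider two experts who want either $1$ or $2$.

- The first wants $1$ with probability $2/3$. She corrects errors of size $1$ and $2$ with probabilities $0.1$ and $0.4$.
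- The second wants $1$ with probability $1/3$. She corrects every error with probability $0.2$.

They generate identically distributed feedback, yet the set $\{0,1\}$ covers one twice as often as the other. Proposing $1$ and $2$ tells them apart: the ratio of the two correction rates equals the odds of the two labels.

**Symmetric Gates.** A *gate* is a function $g(x,d,a,y)\in[0,1]$ with

$$g(x,d,a,y)=g(x,d,y,a).$$

It has *floor* $c\in(0,1]$ if $g\ge c$ whenever $a\ne y$. Any function of the input, the report and a distance between $a$ and $y$ is a gate.

The learner is given a class $\mathcal G$ of $N$ gates. We do not assume that the expert follows one of them exactly. The *mismatch* of $g$ is

$$e_t(g)=\left|\frac{p_t(d_t,a_t)}{g(x_t,d_t,a_t,y_t)}-1\right|\quad\text{if }a_t\neq y_t,\qquad e_t(g)=0\quad\text{otherwise}.$$

**Objectives.** The learner wants to keep the sums of $m$ functions $\ell_j(x,d,a,y)\in[-1,1]$ small. We call them *attainable* if, for every $x$ and every distribution $\pi$ on $\mathcal Y$, there is a distribution $\rho$ on $\mathcal D$ with

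$$\mathbb E_{d\sim\rho,\;a\sim\pi,\;y\sim\pi}\,\ell_j(x,d,a,y)\le0\quad\text{for all }j, \tag{1}$$

the three draws being independent. For objectives that do not involve $a$, this is Blackwell's condition for the problem in which every label is revealed. Examples include:

- coverage and quantile-loss regret (Section 4);
- the regret of a reported action against a policy class, under any loss in $[0,1]$;
- differences $f(x,y)-f(x,a)$ between features of the expert's action and of the proposal.

**Symmetric-Gate Tracking (SGT).** The learner keeps a distribution $w_t$ on pairs $z=(j,g)$. Writing $w(j)=\sum_g w(j,g)$, define the potential

$$\Phi_w(z)=w(j)^{1/8}\,w(z)^{\beta}.$$

The exponent $\beta$ will be small, so uncertainty about the gate is charged much less than uncertainty about the objective.

A *plan* consists of a distribution $\nu$ on $\mathcal D\times\mathcal Y$ and, for each $(d,a,o)$, a next distribution $w_{dao}$. All of these have full support. A *scenario* is a triple $\xi=(z,y,p)$ with $z=(j,g)$, $y\in\mathcal Y$ and $p\in[0,1]^{\mathcal D\times\mathcal Y}$. Define

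$$\Psi_t(\text{plan},\xi)=\mathbb E\left[\exp\big(\eta\,\ell_j(x_t,d,a,y)-\eta\kappa\, e\big)\,\frac{\Phi_{w_t}(z)}{\Phi_{w_{dao}}(z)}\right].$$

Here $(d,a)\sim\nu$, the observation $o$ is generated from $(y,p)$, and $e$ is the resulting mismatch of $g$.

> **Algorithm 1: SGT** with parameters $\eta,\beta,\kappa$
>
> Let $w_1$ be uniform. For $t=1,\dots,T$:
> 1. Observe $x_t$. Choose a plan that minimizes $\max_\xi\Psi_t$ up to a factor $\exp(\eta^2)$.
> 2. Draw $(d_t,a_t)\sim\nu$ and observe $o_t$.
> 3. Set $w_{t+1}=w_{d_ta_to_t}$.

**Theorem 1.** *Suppose the objectives are attainable and every gate in $\mathcal G$ has floor $c$. Fix $\delta\in(0,1)$, and put $\Lambda=\log(m/\delta)$ and $B=732$. Run SGT with*

$$\eta=\min\Big\{\tfrac16\sqrt{c\Lambda/T},\;\tfrac{c}{16B}\Big\},\qquad \beta=B\eta/c,\qquad\kappa=2B.$$

*For every environment and every fixed $g\in\mathcal G$, with probability at least $1-\delta$, for all $j$,*

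$$\sum_{t=1}^T\ell_j(x_t,d_t,a_t,y_t)\;\le\;\mathcal R_T:=13\sqrt{\frac{T\Lambda}{c}}+\frac{B(19\Lambda+\log N)}{c}+2B\sum_{t=1}^Te_t(g).$$

The sum runs over all rounds, labeled or not. Neither $|\mathcal Y|$ nor $|\mathcal D|$ appears, and the leading term does not involve $N$. The proof is in Appendix A.

*Practical Note: Computation.* Step 1 is a convex program in $O(mN|\mathcal D||\mathcal Y|^2)$ variables. It is not practical for very large classes, and we have not optimized constants.

### 3.1 Lower Bounds: Each Term Is Necessary

Coverage alone can be met by randomizing between empty and full sets, so a lower bound must involve the quality of the predictions. We use the simplest imitation objective. Let $\mathcal Y=\mathcal D=\{0,1\}$, and for a policy class $\Pi$ let

$$\mathrm{Reg}_T=\max_{f\in\Pi}\sum_{t=1}^T\big(\mathbf 1\{d_t\ne y_t\}-\mathbf 1\{f(x_t)\neq y_t\}\big).$$

This is also twice the quantile-loss regret at the median.

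**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $T\ge1$, $m,N\ge2$, $c\in(0,1/2]$ and $\varepsilon\in[0,1]$, there are a class $\Pi$ of at most $m$ policies and a class $\mathcal G$ of at most $N$ gates with floor $c$ such that every learner has*

$$\mathbb E\,\mathrm{Reg}_T\ge c_0\min\Big\{T,\;\sqrt{T\log m/c}+(\log N)/c+\varepsilon T\Big\}$$

*in some environment in which a fixed $g\in\mathcal G$ has $e_t(g)\le\varepsilon$ for all $t$.*

The proof is in Appendix B. Together, Theorems 1 and 2 determine the minimax regret up to an absolute constant in all five parameters.

## 4 Calibrated Imitation from Interventions Alone

**Quantifying Uncertainty.** Let $s(x,y)\in[0,1]$ be a nonconformity score, such as the distance to a black-box policy's action, and fix $\alpha\in(0,1)$. A report specifies a threshold $q\in s(x,\mathcal Y)$ and one of the sets $C=\{y:s(x,y)<q\}$ or $C=\{y:s(x,y)\le q\}$. Write $s_t=s(x_t,y_t)$ and $\mathrm{err}_t=\mathbf 1\{y_t\notin C_t\}$, and let $L(q,s)=\alpha(q-s)+(s-q)_+$ be the quantile loss.

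**Corollary 1.** *Let $\mathcal S$ be a finite family of subsets of $\mathcal X$, and let $\Theta$ be a finite class of threshold rules $\mathcal X\to[0,1]$. In the setting of Theorem 1, with $m=2|\mathcal S|+|\Theta|$, SGT guarantees with probability at least $1-\delta$ that*

$$\max_{S\in\mathcal S}\Big|\sum_{t:\,x_t\in S}(\mathrm{err}_t-\alpha)\Big|\le\mathcal R_T,\qquad \sum_tL(q_t,s_t)-\min_{\theta\in\Theta}\sum_tL(\theta(x_t),s_t)\le\mathcal R_T .$$

To track expert shift, let $\mathcal S$ contain all time windows, and let $\Theta$ contain all rules that switch at most $k$ times within a base class $\Theta_0$. Then $\log m=O((k+1)\log(2T|\Theta_0|))$.

**Observation Model.** No parametric model of the person is needed. Let $\mathrm{dist}$ be a metric on $\mathcal Y$, where $|\mathcal Y|\ge2$. As in Zhao et al. (2025), the robot may also ask for help with a known probability $r(x,d)$, for instance when its set is large. The choice $r\equiv0$ is allowed.

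**Corollary 2.** *Let $c\le1/2$ and suppose that*

$$p_t(d,a)=r(x_t,d)+(1-r(x_t,d))\,\psi(\mathrm{dist}(a,y_t)),$$

*where $\psi$ is an unknown nondecreasing function with values in $[c,1]$ at positive distances. There is one learner such that, for every such $\psi$, Theorem 1 and Corollary 1 hold with $\mathcal R_T$ replaced by*

$$O\Big(\sqrt{T\,\big(\Lambda+\log(1/c)\log|\mathcal Y|\big)/c}\Big).$$

This rate relies on $\log N$ being a lower-order term. With $\log N$ under the square root in Theorem 1, the same discretization would give only $T^{2/3}$.

**Experts Who Ignore Small Errors.** We now drop the floor. For the rest of this section, the gates and $p_t$ do not depend on the report, and the objectives $\ell_{j,g}\in[-1,1]$ may depend on the gate.

For $c\in(0,1]$, call the objectives *$c$-visible* if for every $x$ and $\pi$ there is a $\rho$ with the following property. For each $(j,g)$, some $\varphi:\mathcal Y^2\to\mathbb R$ satisfies, for all $a$ and $y$,

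$$\varphi(a,y)=-\varphi(y,a),\qquad c\,\varphi(a,y)^2\le g(x,a,y),$$

and, for all $y$,

$$\mathbb E_{d\sim\rho,\,a\sim\pi}\,\ell_{j,g}(x,d,a,y)\le\mathbb E_{a\sim\pi}\,\varphi(a,y).\tag{2}$$

Informally, the objectives distinguish two actions only to the extent that the expert does.

**Theorem 3.** *Suppose the objectives are $c$-visible, and fix $M\ge0$ and $\delta\in(0,1)$. A variant of SGT has the following property. For every environment and every fixed $g\in\mathcal G$, with probability at least $1-\delta$, if $\sum_t\big(\sqrt{p_t(a_t)}-\sqrt{g(x_t,a_t,y_t)}\big)^2\le M$, then for all $j$,*

$$\sum_{t=1}^T\ell_{j,g}(x_t,d_t,a_t,y_t)\le\mathcal R'_T:=23\sqrt{T\,(\log(mN/\delta)+M)/c}.$$

The proof is in Appendix C. In the next two corollaries the expert follows an unknown $g\in\mathcal G$, and we take $M=0$.

**Corollary 3.** *Suppose every gate is at least $c$ when $\mathrm{dist}(a,y)>\tau$, and $s(x,\cdot)$ is $1$-Lipschitz. With $m=1+|\Theta|$, with probability at least $1-\delta$,*

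$$\sum_t\mathbf 1\{\mathrm{dist}(y_t,C_t)>\tau\}\le\alpha T+\mathcal R'_T,$$

*and the quantile-loss regret against $\Theta$ is at most $\tau T+\mathcal R_T'$.*

**Task Performance under Expert Shift.** Consider $n$ episodes of a Markov decision process with horizon $H$, so that $T=nH$. In episode $i$ the expert draws actions from a Markov policy with action-value function $Q_i$. The sequence of policies is fixed in advance and unknown. The system executes $y_t$ after an intervention and $a_t$ otherwise.

**Corollary 4.** *Suppose the $Q_i$ lie in a known finite class $\mathcal Q$ of $[0,1]$-valued functions and change at most $k$ times. Suppose also that $g(x,a,y)\ge c\,(Q_i(x,a)-Q_i(x,y))^2$ throughout episode $i$. Then there is a learner for which the system's expected return, averaged over episodes, falls short of the expert's by at most*

$$O\left(\sqrt{\frac{H\big((k+1)\log(n|\mathcal Q|)+\log(2NT)\big)}{cn}}\right).$$

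The expert's policies need not lie in any known class. The proof is a moment-matching argument in the sense of Swamy et al. (2021). All four corollaries are proved in Appendix D.

## 5 Conclusion

When interventions are symmetric in the two actions, a robot that randomizes its proposals can learn from self-selected corrections at the same leading rate as from randomly sampled labels. This holds for coverage, quantile loss and imitation under arbitrary expert shift.

The results assume that the expert's intended action does not depend on the current proposal. Departures from symmetry have a linear cost, which Theorem 2 shows to be unavoidable. We leave open whether efficient algorithms exist for large classes, and whether $\log N$ can be made lower order in Theorem 3.

## Appendix

## A Proof of Theorem 1

We first analyze one round against a random scenario, and then apply the minimax theorem.

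Fix the input $x$ and a law $P$ for the scenario $(Z,Y,p)$, where $Z=(J,g)$. Draw $(d,a)\sim\nu$ independently of the scenario. For $V\in\{J,Z\}$, define the Hellinger information

$$I_V=\mathbb E\sum_o\Big(\sqrt{P(o\mid V,d,a)}-\sqrt{P(o\mid d,a)}\Big)^2 .$$

Since $u\mapsto(\sqrt u-\sqrt{u'})^2$ is convex, $I_J\le I_Z$. We write $\ell$ for the realized value of the scenario's objective and $e$ for its mismatch.

**Lemma 1 (Selection bias is of second order).** *Let $\pi$ be the law of $Y$, let $\rho$ be given by (1), and let $\nu=\rho\otimes\pi$. Then*

$$\mathbb E\ell\le4\sqrt{I_J/c}+B\,(I_Z/c+\mathbb Ee).$$

*Proof.* Put $f_{j,d}(y)=\sum_a\pi(a)\ell_j(x,d,a,y)$. By (1),

$$\mathbb E\ell\le\mathbb E\big[f_{J,d}(Y)-f_{J,d}(a)\big].$$

It suffices to bound the right side for each fixed $d$, with $I_J$, $I_Z$ and $\mathbb Ee$ computed at that $d$. Concavity of the square root then allows us to average. We fix $d$ and drop it from the notation.

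*Step 1: Notation.* For a function $F$ of $(Z,a,y)$, let

$$\langle F\rangle=\sum_{a\ne y}\pi(a)\pi(y)\,\mathbb E F(Z,a,y),\qquad\|F\|=\langle F^2\rangle^{1/2},$$

where $a$ and $y$ range over the support of $\pi$. For each such pair define

$$R_y=\frac{P(Y=y\mid Z)}{\pi(y)},\qquad h=\frac1{\mathbb E[1/g(a,y)]},\qquad K=\frac{h}{g(a,y)},\qquad W=\frac{P(o=y\mid Z,a)}{h\,\pi(y)}.$$

Let $\overline W=\mathbb EW$ and $W_J=\mathbb E[W\mid J]$. Note that $h\ge c$, that $\mathbb ER_y=\mathbb EK=1$, and that $K$ is symmetric in $(a,y)$.

With $\varphi=f_J(y)-f_J(a)$, the quantity to be bounded equals $\langle R_y\varphi\rangle$. Put

$$\omega=\sqrt{I_Z/c}+\sqrt{\mathbb Ee},\qquad v=\sqrt{I_J/c}\le\omega .$$

Because $g\ge c$ and $h\ge c$, the definition of $I_V$ gives

$$\big\|\sqrt W-\sqrt{\overline W}\big\|\le\sqrt{I_Z/c},\quad \big\|\sqrt{WK}-\sqrt{\overline WK}\big\|\le\sqrt{I_Z/c},\quad\big\|\sqrt{W_J}-\sqrt{\overline W}\big\|\le v. \tag{3}$$

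Also, $WK=R_y\,\mathbb E[p(a)/g(a,y)\mid Z,Y=y]$. Hence

$$\big\|\sqrt{WK}-\sqrt{R_y}\big\|^2\le\langle|WK-R_y|\rangle\le\mathbb Ee. \tag{4}$$

*Step 2: Normalization.* By (3) and (4), $\|\sqrt{R_y}-\sqrt{\overline WK}\|\le\omega$. For a fixed pair $(a,y)$, the $L^2(P)$ norms of $\sqrt{R_y}$ and $\sqrt{\overline WK}$ are $1$ and $\sqrt{\overline W}$. The reverse triangle inequality, applied to each pair, therefore gives $\|1-\sqrt{\overline W}\|\le\omega$.

Since $\mathbb EK=1$, this last norm equals $\|\sqrt K-\sqrt{\overline WK}\|$. Thus

$$\big\|\sqrt{R_y}-\sqrt K\big\|\le2\omega,\qquad\big\|\sqrt W-1\big\|\le2\omega. \tag{5}$$

*Step 3: Symmetry.* Exchanging $a$ and $y$ in (5) gives $\|\sqrt{R_a}-\sqrt K\|\le2\omega$. So $\|\sqrt{R_y}-\sqrt{R_a}\|\le4\omega$.

For fixed $Z$ we have $\sum_y\pi(y)R_y=1$, so $b:=\sum_y\pi(y)\sqrt{R_y}$ lies in $[0,1]$. Therefore

$$\sum_y\pi(y)\big(\sqrt{R_y}-1\big)^2=2(1-b)\le2(1-b^2)=\sum_{a\neq y}\pi(a)\pi(y)\big(\sqrt{R_y}-\sqrt{R_a}\big)^2 .$$

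It follows that $\|\sqrt{R_y}-1\|\le4\omega$. Combining this with (4) and (5),

$$\big\|\sqrt{WK}-1\big\|\le5\omega,\qquad\big\|\sqrt W-\sqrt K\big\|\le8\omega. \tag{6}$$

*Step 4: Linearization.* Define

$$\Gamma=R_y-W-K+1=(R_y-WK)+\big(\sqrt{WK}-1\big)^2-\big(\sqrt W-\sqrt K\big)^2 .$$

By (4) and (6), $\langle|\Gamma|\rangle\le90\omega^2$. Since $\mathbb E\Gamma=1-\overline W$,

$$R_y=K+(W-\overline W)+(\Gamma-\mathbb E\Gamma).$$

We pair each of the three terms with $\varphi$, which is antisymmetric and satisfies $|\varphi|\le2$. The first gives $\langle K\varphi\rangle=0$, by symmetry of $K$. The third gives at most $360\omega^2$. For the second, $\varphi$ depends on $Z$ only through $J$, so (3) and Cauchy–Schwarz give

$$\langle(W-\overline W)\varphi\rangle=\langle(W_J-\overline W)\varphi\rangle\le2v\,\big\|\sqrt{W_J}+\sqrt{\overline W}\big\|\le2v\,(v+2+2\omega)\le4v+6\omega^2 .$$

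The total is at most $4v+366\omega^2\le4v+732\,(I_Z/c+\mathbb Ee)$. ∎

The next lemma converts information into an exponential moment. It uses neither symmetry nor the floor.

**Lemma 2.** *Suppose $0<\beta\le1/8$ and $0\le8\eta\kappa e\le1$. For every $P$ and every distribution $\nu$,*

$$\inf_{\rm plans}\mathbb E_P\Psi_t\le\exp\Big(\eta\,\mathbb E\ell+4\eta^2-\tfrac12\eta\kappa\,\mathbb Ee-\tfrac18I_J-\beta I_Z\Big),$$

*where the right side is computed under $\nu$.*

*Proof.* Use $\nu$ together with the posterior update $w_{dao}(z)\propto P(z)P(o\mid z,d,a)$, defined arbitrarily after observations of probability zero. The integrand of $\mathbb E_P\Psi_t$ then equals $\prod_iX_i^{\lambda_i}$, with the following factors.

| $X_i$ | $\lambda_i$ | Upper bound on $\mathbb EX_i$ |
|---|---|---|
| $\exp(8\eta\ell)$ | $1/8$ | $\exp(8\eta\,\mathbb E\ell+32\eta^2)$ |
| $\exp(-8\eta\kappa e)$ | $1/8$ | $\exp(-4\eta\kappa\,\mathbb Ee)$ |
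| $w_t(J)/P(J)$ | $1/8$ | $1$ |
| $w_t(Z)/P(Z)$ | $\beta$ | $1$ |
| $\sqrt{P(J)/P(J\mid d,a,o)}$ | $1/4$ | $\exp(-I_J/2)$ |
| $\sqrt{P(Z)/P(Z\mid d,a,o)}$ | $2\beta$ | $\exp(-I_Z/2)$ |

The first row is Hoeffding's lemma. The second uses $\exp(-u)\le1-u/2$ on $[0,1]$. The next two hold because $w_t$ has total mass one. For the last two, Bayes' rule gives

$$\mathbb E\sqrt{\frac{P(V)}{P(V\mid d,a,o)}}=\mathbb E\sum_o\sqrt{P(o\mid V,d,a)\,P(o\mid d,a)}=1-I_V/2 .$$

Since $\sum_i\lambda_i=5/8+3\beta\le1$, Hölder's inequality gives $\mathbb E\prod_iX_i^{\lambda_i}\le\prod_i(\mathbb EX_i)^{\lambda_i}$, which is the stated bound.

To obtain full support, mix $\nu$ and each posterior with a uniform distribution of weight $\lambda$. This multiplies $1/\Phi_{w_{dao}}$ by at most $(1-\lambda)^{-1}$. The $P$-average of the integrand is finite for every $(d,a)$, so the bound is recovered as $\lambda\to0$. ∎

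**Lemma 3.** $\displaystyle\inf_{\rm plans}\max_\xi\Psi_t=\sup_P\inf_{\rm plans}\mathbb E_P\Psi_t$.

*Proof.* Parametrize plans by $\nu(d,a)$ and the vectors $\nu(d,a)w_{dao}$. These range over a convex set. The map $w\mapsto1/\Phi_w(z)$ is the exponential of a convex function, so it is convex. Hence $\Psi_t$, a nonnegative combination of perspectives of this map, is convex in the plan.

The scenario space is compact, and $\Psi_t$ is continuous on it. The laws $P$ thus form a weakly compact convex set on which $\mathbb E_P\Psi_t$ is affine and continuous. Sion's theorem (1958) permits exchanging the infimum and supremum of a separately continuous convex-concave function on two convex sets, one of which is compact. ∎

*Proof of Theorem 1.* The floor gives $e\le1/c$. The parameters therefore satisfy $8\eta\kappa e\le1$ and $\beta\le1/16$.

Substitute Lemma 1 into Lemma 2. The terms in $I_Z$ and $\mathbb Ee$ cancel, leaving the exponent

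$$4\eta\sqrt{I_J/c}-I_J/8+4\eta^2\le36\eta^2/c .$$

By Lemma 3, the plan chosen by SGT has $\Psi_t\le\exp(37\eta^2/c)$ in every scenario.

Fix $z=(j,g)$. Condition on the past and on the environment's choice in round $t$, and apply this bound to the scenario $(z,y_t,p_t)$. It shows that

$$\exp\Big(\eta\sum_{i\le t}\big(\ell_j(x_i,d_i,a_i,y_i)-\kappa e_i(g)\big)-\frac{37\eta^2t}c\Big)\frac{\Phi_{w_1}(z)}{\Phi_{w_{t+1}}(z)}$$

is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound over $j$ alone, with probability at least $1-\delta$ its final value is at most $m/\delta$ for every $j$.

We have $\Phi_{w_{T+1}}(z)\le1$ and $\Phi_{w_1}(z)=m^{-1/8}(mN)^{-\beta}$. Hence

$$\sum_t\ell_j\le\frac{37\eta T}c+\frac{\log(m/\delta)+\frac18\log m+\beta\log(mN)}\eta+\kappa\sum_te_t(g). \tag{7}$$

Now use $\beta/\eta=B/c$ and $1/\eta\le6\sqrt{T/(c\Lambda)}+16B/c$. Since $37/6+27/4<13$, the theorem follows. ∎

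For fixed parameters, (7) holds at every confidence level. Tuning for $\delta=1/2$ and integrating the tail gives the expected-regret bound that Theorem 2 matches.

## B Proof of Theorem 2

We prove a lower bound for each of the three terms, capped at $T$, and then choose the construction for the largest. In all three, the feedback law does not depend on the learner's moves. On rounds that a construction does not use, the label and all policies equal $0$ and the intervention probability is $c$. A lower bound for a mixture of environments implies one for some member of the mixture.

**The term $\sqrt{T\log m/c}$.** This is the usual label-efficient argument. Let $g\equiv c$. Take $k=\min\{\lfloor\log_2m\rfloor,T\}$ blocks of length $n=\lfloor T/k\rfloor$, and let $\Pi$ consist of the $2^k$ policies that are constant on each block.

Each block has an independent fair hidden bit. Its labels independently equal that bit with probability $1/2+\gamma$, where $\gamma=\min\{1/4,\,1/(8\sqrt{cn})\}$.

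The Kullback–Leibler divergence between the two feedback laws of a block is at most $16cn\gamma^2\le1/4$. By Pinsker's inequality, each report differs from the hidden bit with probability at least $1/4$. Each such report costs $2\gamma$ in expectation. The expected regret is thus at least $kn\gamma/2\ge T\gamma/4$, which is of order $\min\{T,\sqrt{T\log m/c}\}$.

**The term $\varepsilon T$.** Let $g\equiv c$, and let $\Pi$ contain the two constant policies. Draw a fair bit $b$. Labels independently equal $b$ with probability $(1+\varepsilon)/2$. A label equal to $b$ is revealed with probability $c(1-\varepsilon)$, and the other label with probability $c(1+\varepsilon)$. The mismatch is at most $\varepsilon$.

Each of the two values is observed with probability $c(1-\varepsilon^2)/2$, whatever $b$ is. So $y_t$ is a fair coin independent of past feedback, and the learner makes $T/2$ mistakes in expectation. The constant policy $b$ makes $(1-\varepsilon)T/2$.

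**The term $(\log N)/c$.** If $N<10^6$, the first construction suffices, because $\min\{T,1/c\}\le\sqrt{T/c}$. Otherwise let

$$n=\lfloor N/2\rfloor,\qquad k=\min\Big\{T,\Big\lfloor\frac{\log(n/200)}{3c}\Big\rfloor\Big\}.$$

Then $k$ is of order $\min\{T,(\log N)/c\}$. Let $\Pi$ contain the two policies that are constant on the first $k$ rounds. We use a soft-covering argument in the style of Wyner (1975).

For each $b\in\{0,1\}$, draw $n$ independent codewords $u\in\{0,1\}^k$, whose entries independently equal $b$ with probability $2/3$. The environment for $(b,u)$ has labels $y_t=u_t$. It reveals them with probability $c$ if $u_t=b$, and $2c$ otherwise. For fixed $(b,u)$ this probability depends only on $t$, so it is a gate with floor $c$. These gates form $\mathcal G$, and there is no mismatch. The environment is chosen uniformly among the $2n$ pairs.

Fix $t\le k$. Let $P_u$ be the law of $(o_1,\dots,o_{t-1},y_t)$ given the codeword. Let $P_b^*=\mathbb E_uP_u$, and let $\widehat P_b$ be the average of $P_u$ over the $n$ codewords drawn for $b$.

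Under $P_b^*$ the coordinates are independent, and each label value is observed with probability $2c/3$. Under $(P_0^*+P_1^*)/2$, therefore, $y_t$ is a fair coin independent of past feedback. By independence of the codewords,

$$\mathbb E\,\chi^2(\widehat P_b\,\|\,P^*_b)\le\frac1n\,\mathbb E_u\sum_v\frac{P_u(v)^2}{P^*_b(v)}\le\frac{2(1+3c)^{t-1}}n\le\frac1{100}.$$

The middle expectation factors over coordinates. In a feedback coordinate, the outcomes $b$, $1-b$ and $\bot$ contribute $c$, $2c$ and at most $1$. The coordinate $y_t$ contributes a factor $2$. Consequently $\mathbb E\,\mathrm{TV}(\widehat P_b,P_b^*)\le1/20$.

For any fixed codewords, every learner errs in round $t$ with probability at least $\frac12-\frac12\sum_b\mathrm{TV}(\widehat P_b,P^*_b)$. The policy $b$ errs exactly when $u_t\ne b$. This gives a regret lower bound that depends only on the codewords. Its mean over the codewords is at least

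$$k\Big(\frac12-\frac1{20}-\frac13\Big)>\frac k9 .$$

Fixing codewords that attain at least this mean completes the proof. ∎

## C Proof of Theorem 3

Without a floor, we propose from a stationary distribution of the predicted corrections. A similar fixed point appears in Blum & Mansour (2007). The following lemma replaces Lemma 1.

**Lemma 4.** *Let $\pi,\mu$ be distributions on $\mathcal Y$, let $g\ge0$ be symmetric, and put $F(a,y)=\pi(a)\mu(y)g(a,y)$. Let $\overline F\ge0$ satisfy $\sum_a\overline F(a,y)=\sum_a\overline F(y,a)$ for every $y$, and let $\zeta^2=\sum_{a,y}\big(\sqrt F-\sqrt{\overline F}\big)^2$. Then every antisymmetric $\varphi$ with $c\varphi^2\le g$ satisfies*

$$\sum_{a,y}\pi(a)\mu(y)\varphi(a,y)\le4\zeta/\sqrt c .$$

*Proof.* Let $\sigma=\pi+\mu$ and $u=\mu/\sigma$, with $0/0=0$. Put $\Delta(a,y)=u(y)-u(a)\in[-1,1]$. Then

$$\pi(a)\mu(y)-\pi(y)\mu(a)=\sigma(a)\sigma(y)\Delta(a,y).$$

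Symmetrizing, and using $\pi(a)\mu(y)+\pi(y)\mu(a)\le\sigma(a)\sigma(y)$, we get

$$\mathcal E:=\sum F\Delta=\tfrac12\sum\sigma(a)\sigma(y)\,g\,\Delta^2\;\ge\;\sum F\Delta^2 .$$

The assumption on $\overline F$ gives $\sum\overline F\Delta=0$. Write $F-\overline F=2\sqrt F\big(\sqrt F-\sqrt{\overline F}\big)-\big(\sqrt F-\sqrt{\overline F}\big)^2$. By Cauchy–Schwarz,

$$\mathcal E=\sum(F-\overline F)\Delta\le2\zeta\sqrt{\mathcal E}+\zeta^2,$$

so $\sqrt{\mathcal E}\le(1+\sqrt2)\zeta$. Finally, since $\sum\sigma(a)\sigma(y)=4$, Cauchy–Schwarz gives

$$\sum\pi(a)\mu(y)\varphi=\tfrac12\sum\sigma(a)\sigma(y)\Delta\varphi\le\sqrt{2\mathcal E/c}\le4\zeta/\sqrt c .\qquad∎$$

*Proof of Theorem 3.* Run SGT with objectives $\ell_{j,g}$, scenarios with $p\in[0,1]^{\mathcal Y}$, and mismatch $e=\big(\sqrt{p(a)}-\sqrt{g(x,a,y)}\big)^2\le1$. Put $\Lambda'=\log(mN/\delta)+M$ and take

$$\eta=\tfrac19\sqrt{c\Lambda'/T},\qquad\beta=1/8,\qquad\kappa=1/(8\eta).$$

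Fix a law $P$ on scenarios. The matrix with entries $P(o=y\mid a)$ is substochastic. Add each row's missing mass to its diagonal entry, and let $\pi$ be a stationary distribution of the resulting chain. Then $\overline F(a,y)=\pi(a)P(o=y\mid a)$ satisfies the assumption of Lemma 4. Take $\nu=\rho\otimes\pi$, with $\rho$ given by visibility.

For each value of $Z$, apply Lemma 4 with $\mu=P(Y=\cdot\mid Z)$. To bound $\zeta$, compare both $F$ and $\overline F$ with

$$F'(a,y)=\pi(a)P(o=y\mid Z,a)=\pi(a)\mu(y)\,\mathbb E[p(a)\mid Z,Y=y].$$

By definition, $\mathbb E\sum\big(\sqrt{F'}-\sqrt{\overline F}\big)^2\le I_Z$. By Jensen's inequality, $\mathbb E\sum\big(\sqrt{F'}-\sqrt F\big)^2\le\mathbb Ee$. Together with (2), these give

$$\mathbb E\ell\le4\sqrt{I_Z/c}+4\sqrt{\mathbb Ee/c}.$$

The exponent in Lemma 2 is therefore at most

$$\Big(4\eta\sqrt{I_Z/c}-\frac{I_Z}8\Big)+\Big(4\eta\sqrt{\mathbb Ee/c}-\frac{\mathbb Ee}{16}\Big)+4\eta^2\le\frac{100\eta^2}c .$$

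Lemma 3 and the supermartingale argument apply unchanged, and give (7) with $101$ in place of $37$. When $\sum_te_t\le M$, the right side is at most $101\eta T/c+5\Lambda'/(4\eta)\le23\sqrt{T\Lambda'/c}$. ∎

## D Proofs of the Corollaries

*Proof of Corollary 1.* Index the reports by $\mathcal Y\times\{0,1\}$. Use the objectives

$$\pm\mathbf 1\{x\in S\}\big(\mathbf 1\{y\notin C\}-\alpha\big)\qquad\text{and}\qquad L(q,s(x,y))-L(\theta(x),s(x,y)).$$

Given $\pi$, let $q$ be the smallest score with $\pi(s\le q)\ge1-\alpha$. Then $\pi(s<q)\le1-\alpha$, so some mixture $\rho$ of the two reports with threshold $q$ has $\mathbb E_\rho\,\pi(C)=1-\alpha$. This $q$ also minimizes the expected quantile loss under $\pi$. Thus (1) holds and Theorem 1 applies. ∎

*Proof of Corollary 2.* Let $\gamma=\sqrt{\log(1/c)\log|\mathcal Y|/(cT)}$. If $\gamma>1$ or $\Lambda>cT$, the claim is trivial, because every sum is at most $T$.

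Otherwise, round $\psi$ down to the grid $\{c(1+\gamma)^i:i\ge0\}$ at the positive distances that occur in $\mathcal Y$, and set it to $0$ at distance $0$. The grid has at most $2\log(1/c)/\gamma$ levels in $(c,1]$. A rounded function is determined by the first distance, if any, at which it reaches each level. There are at most $|\mathcal Y|^2$ choices per level.

Let $\mathcal G$ contain the gates $r+(1-r)\tilde\psi$ for all such rounded functions $\tilde\psi$. They have floor $c$, and $\log N\le4\log(1/c)\log|\mathcal Y|/\gamma$. One of them has $e_t\le\gamma$ for all $t$. Now apply Theorem 1, using $(\log N)/c\le4\gamma T$ and $\Lambda/c\le\sqrt{T\Lambda/c}$. ∎

*Proof of Corollary 3.* We check visibility with the $\rho$ from Corollary 1. For a set $C$, let $A=\{y:\mathrm{dist}(y,C)>\tau\}$, where the distance to the empty set is infinite. Define

$$\varphi_C(a,y)=\mathbf 1\{a\in C,\,y\in A\}-\mathbf 1\{a\in A,\,y\in C\}.$$

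Since $A$ and $C$ are disjoint,

$$\mathbb E_{a\sim\pi}\varphi_C(a,y)=\pi(C)\mathbf 1_A(y)-\pi(A)\mathbf 1_C(y)\ge\mathbf 1_A(y)-(1-\pi(C)).$$

So $\varphi=\mathbb E_\rho\varphi_C$ satisfies (2) for the objective $\mathbf 1\{\mathrm{dist}(y,C)>\tau\}-\alpha$.

For $\theta\in\Theta$, let $f(y)=L(q,s(x,y))-L(\theta(x),s(x,y))$. It satisfies $\mathbb E_\pi f\le0$ and $|f(y)-f(a)|\le\min\{1,\mathrm{dist}(a,y)\}$. So $\varphi=(f(y)-f(a))\mathbf 1\{\mathrm{dist}(a,y)>\tau\}$ satisfies (2) for the objective $\max\{f(y)-\tau,-1\}$.

Both choices of $\varphi$ are antisymmetric, and $|\varphi|\le\mathbf 1\{\mathrm{dist}(a,y)>\tau\}$. Hence $c\varphi^2\le g$, and Theorem 3 applies. ∎

*Proof of Corollary 4.* No report is needed. Let $j$ range over the sequences in $\mathcal Q^n$ with at most $k$ changes, so that $m\le(n|\mathcal Q|)^{k+1}$. Let $\Delta_j=Q(x,y)-Q(x,a)$, where $Q$ is the function that $j$ assigns to the current episode. Define

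$$\ell_{j,g}=(1-g)\,\Delta_j\,\mathbf 1\{c\Delta_j^2\le g\}.$$

These objectives are $c$-visible, with $\varphi=\ell_{j,g}$. For the true sequence and gate, the indicator always equals one.

Let $V_i$ be the expert's value function in episode $i$, and let $\hat a_t$ be the executed action. Telescoping the Bellman equation shows that the expected shortfall in that episode is $\mathbb E\sum_t\big(V_i(x_t)-Q_i(x_t,\hat a_t)\big)$. Given the past and $x_t$, the mean of $Q_i(x_t,y_t)$ is $V_i(x_t)$. The action $\hat a_t$ is $a_t$ with probability $1-g$, and $y_t$ otherwise.

The total expected shortfall is therefore $\mathbb E\sum_{t=1}^T\ell_{j,g}(x_t,d_t,a_t,y_t)$. By Theorem 3 with $\delta=1/(2T)$, it is at most $\mathcal R_T'+1$. Dividing by $n$ gives the result. ∎
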